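# Variance Normalization Turns Likelihood Component Analysis of Gaussian Noise into PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood component analysis (LCA) reduces dimension by non-Gaussianity instead of variance. In fMRI it is applied after each voxel's time course has been scaled to unit variance. We ask what LCA then estimates from pure Gaussian noise, and we show that it returns principal axes exactly. With a logistic or Student-$t$ working density it returns the axes of least variance, in every dimension and for every covariance matrix. The same effect can make the correctly specified estimator discard a source because the source is strong. Spline-LCA and the nonparametric likelihood also return exact principal axes, provided no axis carries more than a fixed small share of the variance. This follows from an entropy power inequality for the dependent coordinates of a normalized Gaussian vector. We also find the leading term of the nonparametric ranking. Finally, when the noise has more dimensions than the signal, normalized data determine the signal subspace at the root-$n$ rate, without independence or moment assumptions on the signal. This condition on the dimensions is sharp.

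## 1 Introduction

Risk, Matteson and Ruppert (2019), hereafter RMR, study the linear non-Gaussian component analysis (LNGCA) model
$$X=M_SS+M_NN.\tag{1}$$
Here $S\in\mathbb R^Q$ has independent, standardized, non-Gaussian coordinates, $N\in\mathbb R^{T-Q}$ is standard normal and independent of $S$, and $M=[M_S,M_N]$ is invertible. Their estimator, LCA, whitens the data and seeks $Q^*$ orthonormal directions with the largest total marginal log-likelihood. Its advantage over principal component analysis (PCA) followed by independent component analysis (ICA) is that variance plays no part. After whitening, all noise directions have the same distribution.

In fMRI, an observation is the time course of one voxel. Following Beckmann and Smith (2004), RMR center each time course and scale it to unit variance before fitting. Centering is linear, so we let $X$ denote the centered time course in orthonormal coordinates. Scaling replaces $X$ by a constant multiple of
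$$U=X/\|X\|.$$
The theory of LCA concerns $X$, whereas the application analyzes $U$. We ask what LCA estimates from $U$, starting with the case in which $X$ contains no signal.

### 1.1 Motivation for studying normalized noise

A coordinate with large variance contributes to its own denominator, so normalization shortens its tails. A coordinate with small variance is divided by a nearly independent random number, which lengthens its tails. Normalization therefore converts variance into non-Gaussianity.

By symmetry, the principal axes are stationary points of the usual criteria. Whether they are global maxima is less clear. The standard arguments need independent coordinates, and the coordinates of $U$ lie on a sphere.

### 1.2 Relation to other methods

Spurious components in Gaussian data are known as a form of overfitting (Särelä and Vigário, 2003; Bickel et al., 2018). The components found here belong to the population, and they persist as the sample grows. Later work on LNGCA (Virta et al., 2016; Jin et al., 2019) assumes that $X$ itself is observed. Kawanabe and Müller (2005) allow random scale factors that are independent of the standardized sources, which excludes $1/\|X\|$.

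The closest results on $U$ concern its covariance, the spatial sign covariance matrix. For elliptical $X$ it has the same eigenvectors as $\operatorname{Cov}X$, and Dürre et al. (2016) express its eigenvalues as one-dimensional integrals. Whitening removes that second-order information. We extend the underlying Laplace transform calculation, classical for ratios of quadratic forms (Magnus, 1986), to the whole distribution of a projection. The idea of using convexity in the squared weights comes from work on Gaussian mixtures (Eskenazis et al., 2018).

For independent sources, global optimality in ICA follows from the entropy power inequality in the form of Lieb (1978); see Cruces-Alvarez et al. (2004). The recent Wasserstein analogues (Jha et al., 2026; Laplante et al., 2026) also assume independence. Entropy power inequalities for dependent variables are available under conditions on Gaussian perturbations of the joint law (Rioul, 2011). We know of no earlier inequality of this kind for $U$, or of a result locating the maxima of an ICA criterion for it.

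Known identifiability results for (1) start from the law of $X$ (Theis et al., 2011; RMR; Forré, 2026). Our recovery result starts from the law of $U$. It borrows the cancellation of Mellin transforms from Kotlarski (1967) and Letac (1981).

Section 2 gives a formula for projections of normalized noise. Sections 3 and 4 treat parametric and semi-parametric LCA. Section 5 recovers the signal from normalized data. Proofs are in Appendix A.

## 2 Normalized Gaussian noise

**Assumption 1.** $X\sim N(0,\Sigma)$ in $\mathbb R^T$ with $T\ge2$, and $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_T>0$ that sum to one.

Fixing the trace costs nothing, because $U$ does not depend on the scale of $X$. We use an eigenbasis $e_1,\dots,e_T$ of $\Sigma$ as coordinates. Let $\Theta$ be uniform on $[0,2\pi]$, and define
$$D(t)=\prod_j(1+t\lambda_j)^{-1/2},\qquad \Psi_G(x)=\tfrac12E\{\sqrt x\cos\Theta\;G'(\sqrt x\cos\Theta)\}.$$

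**Proposition 1.** *Let $X\sim N(0,\operatorname{diag}(\lambda_j))$ with any positive $\lambda_j$. For $w\in\mathbb R^T$ and twice continuously differentiable $G$,*
$$EG(w^\top U)=G(0)+\int_0^\infty\Psi_G\Big(\sum_jw_j^2\frac{t\lambda_j}{1+t\lambda_j}\Big)D(t)\,\frac{dt}{t}.\tag{2}$$

By symmetry, $EU=0$ and $\operatorname{Cov}U=\operatorname{diag}(\sigma_j^2)$. The whitened vector $Z=(\operatorname{Cov}U)^{-1/2}(U-EU)$ therefore has coordinates $U_j/\sigma_j$. For a unit vector $o$, the law of $o^\top Z$ depends only on the weights $\alpha_j=o_j^2$, and we write $Y_\alpha$ for this projection. Its argument in (2) is
$$\tau_\alpha(t)=\sum_j\alpha_j\tau_j(t),\qquad \tau_j(t)=\frac{t\lambda_j}{\sigma_j^2(1+t\lambda_j)}.$$
Taking $G(y)=y^2$ gives
$$\int_0^\infty\tau_j(t)D(t)\,\frac{dt}t=2\quad\text{for every }j.\tag{3}$$

## 3 Parametric LCA

Let $\mathcal O_{Q^*\times T}$ be the set of matrices with orthonormal rows $o_1^\top,\dots,o_{Q^*}^\top$. For working densities $p_q$ with scores $r_q=(\log p_q)'$, the population LCA criterion is
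$$\sum_{q=1}^{Q^*}E\log p_q(o_q^\top Z).\tag{4}$$

**Assumption 2.** Each $\log p_q$ is even and twice continuously differentiable, and $x\mapsto\sqrt x\,r_q(\sqrt x)$ is strictly convex on $[0,\infty)$.

For a Student-$t$ density this function is a negative multiple of $x/(x+c)$ with $c>0$, so the assumption holds. It also holds for the logistic density, used in Logis-LCA and Infomax, because
$$\sqrt x\tanh\sqrt x=\sum_{k\ge1}\frac{2x}{x+(k-\frac12)^2\pi^2}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2, and let $1\le Q^*\le T$. The rows of every maximizer of (4) over $\mathcal O_{Q^*\times T}$ are eigenvectors of $\Sigma$ belonging to its $Q^*$ smallest eigenvalues. Moreover, $\lambda_j>\lambda_k$ implies $E\log p_q(Z_j)<E\log p_q(Z_k)$.*

Thus Logis-LCA of normalized noise is PCA with the order reversed. The preference for small variance can override a real source.

**Corollary 1.** *Suppose $X$ follows (1) with logistic sources, and $M$ has orthogonal columns of lengths $d_1,\dots,d_T$. Let every $p_q$ be logistic, and fix $d_2,\dots,d_T$ and $Q^*<T$. For all sufficiently large $d_1$, every row of every maximizer of (4) is orthogonal to the first column of $M_S$. If $Q^*\ge Q$, at least one row lies in $\operatorname{im}M_N$.*

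Without normalization, and with $Q^*=Q$, this is the oracle estimator of RMR, which is consistent for every $d_1$.

## 4 Semi-parametric LCA

Spline-LCA fits densities $\phi e^g$, where $\phi$ is the standard normal density, with a roughness penalty on $g$. For a standardized variable $Y$ and a fixed penalty $\gamma>0$, its profile log-likelihood is, up to a constant,
$$J_\gamma(Y)=\sup_{g:\,g''\in L^2}\Big\{Eg(Y)-\log\int\phi e^g-\gamma\int (g'')^2\Big\}.$$
The nonparametric counterpart is the negentropy $J_0(Y)=\int f\log(f/\phi)$, where $f$ is the density of $Y$. The criterion is now
$$\sum_{q=1}^{Q^*}J_\gamma(o_q^\top Z).\tag{5}$$

**Theorem 2.** *For each $\gamma\ge0$ there are $\varepsilon_\gamma,c_\gamma>0$, independent of $T$ and $\Sigma$, with the following property. Under Assumption 1 with $\lambda_1\le\varepsilon_\gamma$, every unit vector $o$ satisfies*
$$J_\gamma(o^\top Z)\le\sum_jo_j^2J_\gamma(Z_j)-c_\gamma\|\Sigma o-(o^\top\Sigma o)o\|^2.\tag{6}$$
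*Consequently, for every $Q^*\le T$, the rows of every maximizer of (5) are eigenvectors of $\Sigma$. With $\lambda_*=\frac12\sum_j\lambda_j^2$, we also have*
$$J_0(o^\top Z)=3(o^\top\Sigma o-\lambda_*)^2+O(\lambda_1^{9/4}),\tag{7}$$
*with an absolute implied constant.*

For $\gamma=0$, inequality (6) gives $h(\sum o_jZ_j)\ge\sum o_j^2h(Z_j)$ for differential entropy $h$. This is the entropy power inequality, although $Z$ has dependent coordinates and no joint density.

To leading order, the nonparametric likelihood ranks the axes by $|\lambda_j-\lambda_*|$. Axes that stand above the rest of the spectrum come first.

**Corollary 2.** *Fix $\delta>0$ and suppose Assumption 1 with $Q^*<T$. If $\lambda_{Q^*}\ge\max(\lambda_{Q^*+1},2\lambda_*)+\delta\lambda_1$ and $\lambda_1$ is sufficiently small in terms of $\delta$, then every maximizer of (5) with $\gamma=0$ consists of $Q^*$ leading principal axes.*

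The population results carry over to samples and to weak sources.

**Proposition 2.** *Let distributions $P_n$ on the sphere converge weakly to the law of $U$ under Assumption 1. Center and whiten under $P_n$, and let $O_n$ maximize (4) under Assumption 2, or (5) with $\gamma>0$. Then the distance from $O_n$ to the set of maximizers for $U$ tends to zero.*

With $P_n$ the empirical distribution, this shows that LCA is strongly consistent for the principal axes in the settings of Theorems 1 and 2. We may instead fix $M$ in (1) and let the source distributions tend to the normal. The loadings then approach eigenvectors of $MM^\top$, whichever columns of $M$ carry the sources.

## 5 Recovering the signal from normalized data

These failures come from treating normalized noise as Gaussian. The noise does retain its reflection symmetries, and these can be used to locate it.

**Assumption 3.** $X$ has the form (1) with $1\le Q<T$ and $M$ invertible. The vector $S$ has a density and is independent of the standard normal vector $N$. No such representation has a smaller $Q\ge0$.

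The coordinates of $S$ may now be dependent and need not have moments.

We use the following result of Tyler (1987). If $U$ has a density on the sphere, there is a unique positive definite $\Gamma$ with determinant one such that
$$\Gamma=T\,E\{UU^\top/(U^\top\Gamma^{-1}U)\}.$$
Its version $\widehat\Gamma$ from an iid sample $u_1,\dots,u_n$ satisfies $\widehat\Gamma-\Gamma=O_p(n^{-1/2})$.

Let $\widehat P$ be the empirical law of the vectors $\widehat\Gamma^{-1/2}u_i/\|\widehat\Gamma^{-1/2}u_i\|$. For a unit vector $w$, let $\rho_w=I-2ww^\top$. For a signed measure $\nu$ on the sphere, let $\|\nu\|_K^2=\iint e^{u^\top u'}d\nu(u)\,d\nu(u')$. Define $\widehat{\mathcal N}$ to minimize
$$\widehat\Delta(\mathcal V)^2=\int\|\widehat P-\rho_w\widehat P\|_K^2\,dw$$
over subspaces $\mathcal V$ of dimension $T-Q$, where $dw$ is the uniform distribution on the unit sphere of $\mathcal V$.

**Theorem 3.** *Consider models satisfying Assumption 3 with given $T$ and $Q$.*

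*(i) If $T>2Q$, the law of $U$ determines $\operatorname{im}M_S$, and it determines the law of $X$ up to a positive scalar.*

*(ii) If $T>2Q$, the orthogonal projection onto $\widehat\Gamma^{1/2}\widehat{\mathcal N}^\perp$ differs from the one onto $\operatorname{im}M_S$ by $O_p(n^{-1/2})$.*

*(iii) If $T\le2Q$, there are two models with the same law of $U$ and different signal subspaces.*

For independent sources, part (i) reduces identification of the individual columns of $M_S$ to the unnormalized problem. The fMRI analysis of RMR, with 272 time points and 30 components, is well within the range $T>2Q$.

## 6 Discussion

Variance normalization brings the ordering by variance back into LCA. Logis-LCA favors the noise directions that PCA discards, while the nonparametric likelihood favors prominent principal axes. Such components recur in independent samples. Hence neither reproducibility nor absence from a PCA+ICA fit shows that a component of normalized data is a non-Gaussian source. We have not reanalyzed the data of RMR and make no claim about their particular components.

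Our results concern global maximizers with fixed penalties, and they do not describe the iterates of a fixed-point algorithm. Theorem 1 holds for every covariance matrix, but we prove Theorem 2 only for $\lambda_1\le\varepsilon_\gamma$. We have not computed $\varepsilon_\gamma$, and we do not know whether this restriction is needed.

## A Proofs

### A.1 Proofs for Section 2

*Proof of Proposition 1.* Let $\tau(t)$ be the argument of $\Psi_G$ in (2). For $k\ge1$,
$$\|X\|^{-2k}=\frac1{2^k(k-1)!}\int_0^\infty t^{k-1}e^{-t\|X\|^2/2}\,dt.$$
Multiplying the density of $X$ by $e^{-t\|x\|^2/2}$ gives $D(t)$ times the normal density with variances $\lambda_j/(1+t\lambda_j)$. Since $E\cos^{2k}\Theta=(2k-1)!!/(2^kk!)$, we obtain
$$E(w^\top U)^{2k}=k\,E(\cos^{2k}\Theta)\int_0^\infty\tau^kD\,\frac{dt}t.\tag{A.1}$$
This is (2) for $G(y)=y^{2k}$. Both sides vanish for odd powers, so (2) holds for polynomials.

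On $[-\|w\|,\|w\|]$, approximate $G$ and its first two derivatives uniformly by a polynomial and its derivatives. We can pass to the limit because $\tau\le\|w\|^2$, $|\Psi_G(x)|\le x\sup|G''|$ on this range, and $\int\tau D\,dt/t<\infty$. ∎

### A.2 Proofs for Section 3

**Lemma 1.** *Suppose $F_q(\alpha)\le\sum_j\alpha_jF_q(e_j)$ for all $q$ and all probability vectors $\alpha$. For $O\in\mathcal O_{Q^*\times T}$, put $\alpha_q=(o_{qj}^2)_j$. Then the maximum of $\sum_qF_q(\alpha_q)$ is attained at distinct coordinate vectors, and every row of every maximizer gives equality in the hypothesis.*

*Proof.* Completing $O$ to an orthogonal matrix shows that $(o_{qj}^2)$ consists of rows of a doubly stochastic matrix. By Birkhoff's theorem,
$$\sum_qF_q(\alpha_q)\le\sum_{q,j}o_{qj}^2F_q(e_j)\le\max_\iota\sum_qF_q(e_{\iota(q)}),$$
where $\iota$ ranges over injections. The right side is attained by coordinate vectors, so a maximizer gives equality throughout. ∎

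*Proof of Theorem 1.* Let $F_q(\alpha)=E\log p_q(Y_\alpha)$ and $\Psi=\Psi_{\log p_q}$. By Assumption 2, $\Psi$ is strictly convex and continuously differentiable on $[0,\infty)$. Jensen's inequality inside (2) gives the hypothesis of Lemma 1. Equality requires the functions $\tau_j$ with $\alpha_j>0$ to coincide, which forces the corresponding $\lambda_j$ to be equal. Thus each row of a maximizer is an eigenvector.

Let $\lambda_j>\lambda_k$. Then $\tau_k/\tau_j$ is strictly increasing. By (3), $\tau_k-\tau_j$ changes sign once, from negative to positive, at some $t_0$. Convexity and (3) give
$$F_q(e_k)-F_q(e_j)\ge\int_0^\infty\{\Psi'(\tau_j(t))-\Psi'(\tau_j(t_0))\}(\tau_k-\tau_j)D\,\frac{dt}t>0.$$
Now complete the rows of a maximizer to an eigenbasis. If an unused vector had a smaller eigenvalue than some row, exchanging the two would increase (4). ∎

*Proof of Corollary 1.* Use the directions of the columns of $M$ as coordinates. By symmetry, $EU=0$ and $\operatorname{Cov}U$ is diagonal. The logistic law is a normal scale mixture (Andrews and Mallows, 1974). Given the scales, $X$ is therefore normal with diagonal variances $\Lambda_j$. These variances are independent, non-degenerate for sources, and constant for noise.

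Apply (2) conditionally with $w_j=o_j/\sigma_j$, use Jensen's inequality, and average over the scales. This gives the hypothesis of Lemma 1 for $F(\alpha)=E\log p(Y_\alpha)$. Equality requires $\Lambda_j=\Lambda_k$ almost surely whenever $\alpha_j\alpha_k>0$. Hence each row of a maximizer is a source axis or lies in $\operatorname{im}M_N$.

Let $d_1\to\infty$. Then $Z_1\to\operatorname{sign}S_1$ almost surely. For $j>1$ we have $d_1U_j\to X_j/|S_1|$, while $d_1^2\sigma_j^2\uparrow E(X_j^2/S_1^2)=\infty$. Hence $Z_j\to0$. All $Z_j$ have unit variance and $\log p$ is Lipschitz, so
$$F(e_1)\to\log p(1),\qquad F(e_j)\to\log p(0)>\log p(1)\quad(j>1).$$
Eventually $F(e_1)$ is strictly the smallest of these values. By the proof of Lemma 1, the column sums $c_j=\sum_qo_{qj}^2$ of a maximizer maximize $\sum_jc_jF(e_j)$ subject to $0\le c_j\le1$ and $\sum c_j=Q^*<T$. Thus $c_1=0$. Only $Q-1$ source axes remain, which gives the last claim. ∎

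### A.3 Proofs for Section 4

Write $\ell=\lambda_1$, which we take to be sufficiently small. The constants $c$, $C$ and those in $O(\cdot)$ are absolute. Put
$$\bar\lambda=\sum_j\alpha_j\lambda_j,\qquad V=\sum_j\alpha_j(\lambda_j-\bar\lambda)^2,\qquad \eta_j=\sum_k\alpha_k|\lambda_j-\lambda_k|.$$
Then $V$ is the squared norm in (6), $|\lambda_j-\bar\lambda|\le\eta_j\le\ell$, and $\sum_j\alpha_j\eta_j^2\le2V$.

We first connect $Y_\alpha$ to a normal variable. For $\epsilon\in[0,1]$ and $\lambda\in[0,\ell]$, define
$$b(t)=\frac12\sum_j\frac{\lambda_j}{1+\epsilon t\lambda_j},\qquad D(t)=\exp\Big(-\int_0^tb\Big),\qquad m(\lambda)=\frac12\int_0^\infty\frac{D(t)\,dt}{1+\epsilon t\lambda},$$
$$a(\lambda,t)=\frac1{m(\lambda)(1+\epsilon t\lambda)},\qquad v(t)=\sum_j\alpha_ja(\lambda_j,t),\qquad \tau(t)=tv(t).$$
At $\epsilon=1$ these give the earlier $D$ and, by (3), $\tau=\tau_\alpha$. At $\epsilon=0$ they give $D=e^{-t/2}$ and $\tau=t$. Since $1/\{2(1+\ell t)\}\le b\le1/2$,
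$$e^{-t/2}\le D(t)\le(1+\ell t)^{-1/(2\ell)}\le\{1+t/(2K)\}^{-K}\quad\text{if }\ell\le1/(2K).\tag{A.2}$$
Thus $D$ decays uniformly faster than any prescribed power once $\ell$ is small, and $c\le m\le C$.

Let $H=Dv/\tau'$, with primes denoting derivatives in $t$. Then $H(0)=1$ and $H(\infty)=0$. Since $v'\le0$ and $-\tau''/\tau'\le2\ell/(1+\epsilon\ell t)$,
$$\beta:=-\frac{H'}H=b-\frac{v'}v+\frac{\tau''}{\tau'}\ge\frac{1/2-2\ell}{1+\epsilon\ell t}>0.$$
We can therefore define a positive variable $R$ by $P\{R>\tau(t)\}=H(t)$. Its density at $x=\tau(t)$ is $k=D\beta v/(\tau')^2$, and $ER^n=n\int\tau^nD\,dt/t$.

Set $Y=\sqrt R\cos\Theta$, with $\Theta$ independent of $R$. This variable has mean zero and variance one. At $\epsilon=0$ it is standard normal. At $\epsilon=1$ it is bounded and symmetric with the moments (A.1), so it has the law of $Y_\alpha$.

We use two kinds of path, each indexed by $s\in[0,1]$ and assigned a speed $\eta$.

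- **Path A:** $\epsilon=s$, with $\alpha$ fixed and $\eta=\ell$.
- **Path B$_j$:** $\epsilon=1$, with weights $(1-s)\alpha+se_j$ and $\eta=\eta_j$.

Let $f_s$ be the density of $Y$ along a path. Dots denote derivatives in $s$.

**Lemma 2.** *On either path, $f_s(y)$ is twice continuously differentiable in $s$, and both derivatives vanish where $f_s=0$. For $i=0,1,2$,*
$$|\partial_s^if_s(y)|\le C\eta^i(1+y^2)^{-10},\qquad \int|\partial_s^if_s/f_s|^3f_s\le C\eta^{3i}.$$

*Proof.* Call a function $u(s,t)$ *tame* if $|\partial_s^i\partial_t^nu|\le C_n\eta^i(1+t)^{C_n}$ for $i\le2$ and $n\ge0$. Sums, products and $t$-derivatives of tame functions are tame. So are the reciprocal and the logarithm of a tame function that is bounded below by $c(1+t)^{-C}$.

On Path A, the functions $(1+st\lambda_j)^{-1}$ are tame uniformly in $j$. Hence so are $b$ and $\log D$. By (A.2), so are $m(\lambda_j)$ and $v$.

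On Path B$_j$, the functions $b$, $D$ and $m$ do not depend on $s$. We have $|dm/d\lambda|\le C$ and
$$\dot v=\sum_k\alpha_k\{a(\lambda_j,t)-a(\lambda_k,t)\},\qquad\ddot v=0.\tag{A.3}$$
The mean value theorem in $\lambda$ shows that $v$ is tame.

On both paths, $v$, $\tau'$ and $\beta$ are at least $c(1+t)^{-2}$. Thus $\log k$ is tame as a function of $(s,t)$. Differentiation in $s$ at fixed $x$ is the operator $\partial_s-(\dot\tau/\tau')\partial_t$. Consequently
$$|\partial_s^ik_s(x)|\le C\eta^i(1+t)^Ck_s(x),\qquad x=\tau(t).\tag{A.4}$$
By (A.2) with $K$ large, the right side is at most $C\eta^i(1+t)^{-11}$. If $x$ is fixed and the endpoint $\tau(\infty)$ approaches $x$, then $t\to\infty$. Hence $k_s(x)$, extended by zero, is twice continuously differentiable in $s$. Since $x\le Ct$, we also have $|\partial_s^ik_s(x)|\le C\eta^i(1+x)^{-11}$.

The first bound now follows by differentiating
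$$f_s(y)=\frac1\pi\int_{y^2}^\infty k_s(x)(x-y^2)^{-1/2}\,dx.$$
The same formula gives $\partial_s^if_s(y)=f_s(y)\,E\{(\partial_s^ik_s/k_s)(R)\mid Y=y\}$. The second bound follows from Jensen's inequality, (A.4), and $\int(1+t)^C\beta H\,dt\le C$. ∎

**Lemma 3.** *On either path, with $I(s)=\int\dot f_s^2/f_s$,*
$$J_0(f_1)=J_0(f_0)+\int\dot f_0\log(f_0/\phi)+\tfrac12I(0)+O(\eta^2\ell^{1/4}).\tag{A.5}$$

*Proof.* Let $L_s=\log(f_s/\phi)$. Every $f_s$ lies on some Path A, so Lemma 2 gives $\int|f_s-\phi|\le C\ell$ and $\int f_sL_s^4\le C$. Since $\min(|L|,1)\le C|1-e^{-L}|$, we have $\int f_s\min(|L_s|,1)\le C\ell$. The inequality $L^2\le\min(|L|,1)(1+L^2)$ and Cauchy–Schwarz then give $\int f_sL_s^2\le C\ell^{1/2}$. Therefore
$$\int|\ddot f_sL_s|\le C\eta^2\ell^{1/4}.$$

Apply Taylor's formula in $s$ to $(f_s+\delta\phi)\log(f_s/\phi+\delta)$, integrate over $y$, and let $\delta\downarrow0$. Dominated convergence applies by Lemma 2 and the bound $|\log(x+\delta)|\le|\log x|+\delta$. We obtain
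$$J_0(f_1)=J_0(f_0)+\int\dot f_0L_0+\int_0^1(1-s)\Big\{I(s)+\int\ddot f_sL_s\Big\}\,ds.$$
Finally, the $s$-derivative of $\dot f_s^2/(f_s+\delta\phi)$ is bounded in absolute value by $2|\dot f_s\ddot f_s|/f_s+|\dot f_s|^3/f_s^2$. This has integral at most $C\eta^3$, so $I(s)=I(0)+O(\eta^3)$. ∎

**Lemma 4.** *Let $\psi(y)=e^{-y^2/2}$. There is an absolute constant $\zeta<0$ such that, along Path B$_j$,*
$$\int\psi\dot f_s=\zeta(\lambda_j-\bar\lambda)+O(\ell\eta_j).$$

*Proof.* From (A.2), $0\le D-e^{-t/2}\le\ell t^2D/4$. Hence $m=1+O(\ell)$ and $dm/d\lambda=-2+O(\ell)$. It follows that
$$v=1+O\{\ell(1+t)\},\qquad \partial_\lambda a=2-t+O\{\ell(1+t)^2\}.$$
By (A.3), $\dot v=(\lambda_j-\bar\lambda)(2-t)+O\{\ell\eta_j(1+t)^2\}$.

Proposition 1 gives $\int\psi\dot f_s=\int\Psi_\psi'(tv)\,\dot v\,D\,dt$. With $B=\cos^2\Theta$, the function $\Psi_\psi'(t)=-\frac12E\{B(1-tB/2)e^{-tB/2}\}$ is bounded and Lipschitz. The claim follows with
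$$\zeta=\int_0^\infty\Psi_\psi'(t)(2-t)e^{-t/2}\,dt=-4E\frac{B^2}{(1+B)^3}<0.\qquad∎$$

*Proof of Theorem 2.* Let $\dot f_0^{(j)}$ be the initial derivative along Path B$_j$. It depends linearly on the function $\dot v$ in (A.3), so
$$\sum_j\alpha_j\dot f_0^{(j)}=0.\tag{A.6}$$

*Inequality (6) for $\gamma=0$.* Since $|\psi|\le1$, Cauchy–Schwarz and Lemma 4 give $I(0)\ge\zeta^2(\lambda_j-\bar\lambda)^2-C\ell\eta_j^2$ on Path B$_j$. Average (A.5) over $j$ with weights $\alpha_j$. By (A.6) the linear terms cancel, leaving
$$\sum_j\alpha_jJ_0(Z_j)-J_0(Y_\alpha)\ge(\zeta^2/2-C\ell^{1/4})V.$$

*Inequality (6) for $\gamma>0$.* Put $\Pi(g)=\log\int\phi e^g+\gamma\|g''\|_2^2$ and $\tilde g(y)=g(y)-g(0)-g'(0)y$. Then $|\tilde g(y)|\le\|g''\|_2|y|^{3/2}$. Jensen's inequality and Lemma 2 on Path A give
$$Eg(Y_\alpha)-\Pi(g)\le E\tilde g(Y_\alpha)-\int\tilde g\phi-\gamma\|g''\|_2^2\le C\ell\|g''\|_2-\gamma\|g''\|_2^2.\tag{A.7}$$
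Since $g=0$ has value zero, the supremum defining $J_\gamma(Y_\alpha)$ can be restricted to $\|g''\|_2\le C\ell/\gamma$. For such $g$, Taylor's formula on each Path B$_j$, Lemma 2 and (A.6) give
$$\sum_j\alpha_jEg(Z_j)\ge Eg(Y_\alpha)-C\ell V/\gamma.$$

The second derivative of $u\mapsto\Pi(g+u\psi)$ is at most $A=1+2\gamma\|\psi''\|_2^2$. Use $g+u_j\psi$ as a candidate in $J_\gamma(Z_j)$, where $u_j=\zeta(\lambda_j-\bar\lambda)/A$. Since $\sum\alpha_ju_j=0$,
$$\sum_j\alpha_j\Pi(g+u_j\psi)\le\Pi(g)+\frac{\zeta^2V}{2A},\qquad \sum_j\alpha_ju_jE\psi(Z_j)\ge\frac{\zeta^2V}A-C\ell V,$$
where the second bound uses Lemma 4. Combining these three bounds and taking the supremum over $g$,
$$\sum_j\alpha_jJ_\gamma(Z_j)-J_\gamma(Y_\alpha)\ge\Big\{\frac{\zeta^2}{2A}-C\ell(1+1/\gamma)\Big\}V.$$
This proves (6) for small $\ell$. The statement about maximizers follows from Lemma 1.

*Expansion (7).* At $s=0$ on Path A, direct differentiation gives
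$$\partial_s\log D=\lambda_*t^2/2,\qquad \dot m(\lambda)=4\lambda_*-2\lambda,\qquad \dot v=2\bar\lambda-4\lambda_*-\bar\lambda t.$$
It follows from $k=D\beta v/(\tau')^2$ that $\dot k_0(x)/k_0(x)$ is a polynomial of degree at most two. At $s=0$, given $Y=y$, the variable $R$ is $y^2$ plus a $\chi^2_1$ variable. Hence $\dot f_0/\phi$ is an even polynomial of degree at most four.

Mass and variance are constant along the path, so this polynomial is orthogonal to $1$ and $y^2$ under $\phi$. It therefore equals $\kappa(y^4-6y^2+3)/24$, where $\kappa$ is the initial derivative of $EY^4=\frac34\int tv^2D\,dt$. That is,
$$\kappa=\frac34\int_0^\infty t(2\dot v+\lambda_*t^2/2)e^{-t/2}\,dt=12(\lambda_*-\bar\lambda).$$
Thus $I(0)=\kappa^2/24$, and (A.5) with $f_0=\phi$ gives (7). ∎

*Proof of Corollary 2.* For $j\le Q^*<k$, the hypothesis gives $\lambda_j-\lambda_*\ge|\lambda_k-\lambda_*|+\delta\ell$. By (7), $J_0(Z_j)-J_0(Z_k)\ge3\delta^2\ell^2-C\ell^{9/4}$, which is positive for small $\ell$. The exchange argument in the proof of Theorem 1 finishes the proof. ∎

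*Proof of Proposition 2.* The means and covariances converge, and the limiting covariance is nonsingular. The whitened vectors $Z^{(n)}$ are therefore eventually uniformly bounded. By Skorokhod's theorem, they can be coupled with $Z$ so that $E\|Z^{(n)}-Z\|\to0$.

Each $\log p_q$ is Lipschitz on bounded sets. For $J_\gamma$, the first inequality in (A.7) holds for any standardized variable and restricts the supremum to $\|g''\|_2\le C/\gamma$. The corresponding functions $\tilde g$ are uniformly Lipschitz on bounded sets. Both criteria therefore converge uniformly to continuous limits on the compact set $\mathcal O_{Q^*\times T}$, and the claim follows. ∎

### A.4 Proofs for Section 5

Call a unit vector $n_0$ a *noise direction* of $X$ if $n_0^\top X$ is standard normal and independent of $X-n_0n_0^\top X$.

**Lemma 5.** *If two random vectors with densities in $\mathbb R^T$, $T\ge2$, have a common noise direction and the same normalized law, then they have the same law.*

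*Proof.* Write $G=n_0^\top X$ and $W=X-Gn_0$. The vector $W/|G|$ is a function of $U$. For real $\theta$ and bounded $h$, the law of $U$ therefore determines
$$E\{\|W\|^{i\theta}h(W/\|W\|)\}\;E|G|^{-i\theta}.$$
The last factor is $2^{-i\theta/2}\pi^{-1/2}$ times the gamma function at $(1-i\theta)/2$, so it is never zero. Cancelling it determines the joint law of $\log\|W\|$ and $W/\|W\|$, and hence the law of $X$. ∎

*Proof of Theorem 3.* Replace $X$ by $\Gamma^{-1/2}X$. By uniqueness of Tyler's matrix, every linear map of determinant $\pm1$ that preserves the law of $X$ is now orthogonal. This applies to $M\operatorname{diag}(I_Q,O)M^{-1}$ for every orthogonal $O$. Hence $\mathcal N=\operatorname{im}M_N$ is orthogonal to $\operatorname{im}M_S$, and $M_N^\top M_N$ is a multiple of the identity. Rescale $X$ to make this multiple one. Every unit vector in $\mathcal N$ is then a noise direction.

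The function $t\mapsto e^{\|t\|^2/2}Ee^{it^\top X}$ is invariant under translations in $\mathcal N$. Invariance along a larger subspace would give a representation with smaller $Q$. Thus $\mathcal N$ is the largest subspace with this property. In particular, every orthogonal map that preserves the law of $X$ preserves $\mathcal N$.

(i) Two models with the same normalized law have the same $\Gamma$. Their noise spaces have dimension $T-Q>T/2$, so they share a unit vector. Lemma 5 shows that the rescaled vectors have the same law. They then have the same $\mathcal N$ and the same signal subspace $\mathcal N^\perp$.

(ii) Let $P$ be the normalized law in these coordinates, and suppose $\rho_wP=P$. Since $\dim\mathcal N\ge2$, some unit vector in $\mathcal N$ is orthogonal to $w$. It is a noise direction of both $X$ and $\rho_wX$, so these have the same law by Lemma 5. Hence $\rho_w\mathcal N=\mathcal N$, and we have shown that
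$$\rho_wP=P\quad\Longrightarrow\quad w\in\mathcal N\cup\mathcal N^\perp.\tag{A.8}$$

The kernel $e^{u^\top u'}$ is smooth and rotation invariant. Its norm separates measures on the sphere, because its expansion contains all monomials. Define $\Delta$ like $\widehat\Delta$, with $P$ in place of $\widehat P$. By (A.8), $\Delta(\mathcal V)=0$ forces $\mathcal V\subset\mathcal N$ or $\mathcal V\subset\mathcal N^\perp$. Since $T-Q>Q$, the only zero of $\Delta$ is $\mathcal N$.

Next take $w=n_0\cos\theta+n_1\sin\theta$, with unit vectors $n_0\in\mathcal N$ and $n_1\in\mathcal N^\perp$. Then $\rho_wP=\rho_w\rho_{n_0}P$ is $P$ rotated through $2\theta$ in their plane. This is a smooth curve of constant speed in the kernel norm. The speed is nonzero by (A.8), and it is continuous in $(n_0,n_1)$. By compactness, $\|P-\rho_wP\|_K\ge c|\sin\theta|$ for small $\theta$, where $c>0$ now depends on $P$.

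Let $d(\mathcal V,\mathcal N)$ be the Frobenius distance between the orthogonal projections. The average of $\sin^2\theta$ over unit $w\in\mathcal V$ is $d(\mathcal V,\mathcal N)^2/\{2(T-Q)\}$. Hence $\Delta(\mathcal V)\ge c\,d(\mathcal V,\mathcal N)$ near $\mathcal N$. By continuity and compactness, this holds everywhere with a smaller $c$.

An empirical measure has kernel-norm error $O_p(n^{-1/2})$, since the kernel is bounded. The feature map is Lipschitz, so using $\widehat\Gamma$ in place of $\Gamma$ adds an error of the same order. Therefore
$$c\,d(\widehat{\mathcal N},\mathcal N)\le2\sup|\widehat\Delta-\Delta|\le4\|\widehat P-P\|_K=O_p(n^{-1/2}).$$
Transforming back by $\widehat\Gamma^{1/2}$ proves (ii).

(iii) Write $x=(y,y',z)$, with $y,y'\in\mathbb R^{T-Q}$ and $z\in\mathbb R^{2Q-T}$. Let $A(x)=\|y'\|^2\prod_iz_i^2$, let $d$ be its degree, and let $\mu_k=E\chi_T^k$. Define
$$F(x)=1+\delta A(x)\Big\{\frac{\|y'\|^2+\|z\|^2}{\mu_{d+2}}-\frac1{\mu_d}\Big\}.$$
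The braces are negative only for bounded $(y',z)$, so $F>0$ for small $\delta>0$. Let $X$ have density proportional to $e^{-\|x\|^2/2}F(x)$. Its block $y$ is standard normal and independent of the rest.

In any representation (1), the derivative of the log-density along a vector in $\operatorname{im}M_N$ is linear. The derivative of $F$ along that vector is then a polynomial multiple of $F$, so it is zero. The top-degree part of $F$, and hence its factor $\|y'\|^2+\|z\|^2$, must be invariant in that direction. The vector therefore lies in the $y$ block, and Assumption 3 holds.

Integrating out the radius shows that $U$ has density on the sphere proportional to
$$1+\delta A\,(\|y'\|^2+\|z\|^2-1)=1-\delta\|y\|^2\|y'\|^2\prod_iz_i^2.$$
Exchanging $y$ and $y'$ preserves this density but changes the signal subspace. ∎
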